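# A NECESSARY AND SUFFICIENT CONDITION FOR REGULAR LAGRANGE MULTIPLIERS IN BOTTLENECK PROBLEMS WITH A NON-NEGATIVE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems in $L^2$ over a finite non-atomic measure space with the constraints $0\le u\le b$, $u\le c+Gu$. Here $G$ is a bounded non-negative operator and $b,c\in L^2$ are positive almost everywhere. We prove that measurable Lagrange multipliers always exist, and that they are integrable if $b$ and $c$ are bounded away from zero. Multipliers in $L^2$ exist for all such bounds and all differentiable objectives if and only if the following holds: on sets of sufficiently small measure, those compressions of $G$ that have spectral radius below one have uniformly bounded Neumann series. This replaces the smoothing assumption in a theorem of Tröltzsch by an exact condition. For compact $G$, non-negativity is shown to be necessary as well. Under suitable pointwise strict inequalities, we also give sufficient conditions for two-sided, degenerate and nonlinear constraints.

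**Key words.** Regular Lagrange multipliers, bottleneck problem, mixed pointwise control-state constraint, positive operator, Neumann series, optimal control.

**AMS subject classifications.** 49K20, 49N15, 47B65, 90C46

## 1. A class of bottleneck problems

Our subject is the problem

$$(PP)\qquad \text{minimize } f(u)\quad\text{subject to}\quad 0\le u\le b,\qquad u\le c+Gu$$

in the real space $L^2=L^2(D)$. The set $D$ carries a finite non-atomic measure $dx$; it may be a bounded domain, its boundary, or the lateral boundary of a space-time cylinder. The operator $G$ is linear and bounded in $L^2$, the bounds $b,c$ belong to $L^2$, and $f$ is Gâteaux differentiable with gradient $f'(u)\in L^2$. The model objective is

$$f(u)=\tfrac12\|Su\|_H^2+\tfrac\kappa2\|u\|^2+(a,u),\tag{1.1}$$

with $\kappa>0$, $a\in L^2$ and a bounded operator $S$ into a Hilbert space $H$.

Relations between functions hold almost everywhere. We write $\|\cdot\|$ for the norm of $L^2$ and for operator norms, $|E|$ for the measure of $E$, and $v^\pm=\max\{\pm v,0\}$. The notation $(v,w)=\int_D vw\,dx$ is also used for arbitrary non-negative measurable functions. We write $G\ge0$ if $u\ge 0$ implies $Gu\ge0$. The *compression* of $G$ to $E$ is $G_E=\chi_EG\chi_E$, and $\operatorname{spr}$ denotes the spectral radius.

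**Examples.** Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain and $y_\Omega\in L^2(\Omega)$.

(i) *Linear elliptic problem.* Minimize $\frac12\|y-y_\Omega\|^2+\frac\kappa2\|u\|^2$ subject to

$$-\Delta y=u,\quad y\in H_0^1(\Omega),\qquad 0\le u\le b,\quad u\le c+y .$$

(ii) *Semilinear elliptic problem.* For $N\le3$, replace the state equation in (i) by $-\Delta y+y^3=u$. This is a nonlinear variant of (PP).

(iii) *A constraint without smoothing.* On $D=(0,1)$, minimize $f(u)$ subject to

$$y'=u,\quad y(0)=0,\qquad 0\le u\le b,\quad u(x)\le c(x)+\gamma\,y(x)/x,$$

where $\gamma>0$. The control is limited by its own running mean, and $G$ is not compact.

Duality for bottleneck problems goes back to Tyndall [13] and Levinson [8]. Parabolic problems were treated in [1], [3]. Our starting point is the main theorem of Tröltzsch [12, Theorem 3.3]. For the objective (1.1), it gives a solution of the dual problem, and hence multipliers in $L^2$, under three hypotheses:

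- $G\ge0$;
- for some $r>0$, the operator $G^\star$ is bounded from $L^1$ to $L^{1+r}$ and from $L^2$ to $L^{2+r}$;
- $b,c\ge\delta_0>0$ and $b,c\in L^p$ with $p=\max\{2,1+1/r\}$.

Rösch and Tröltzsch [10] later obtained bounded multipliers for semilinear elliptic equations. In [11], and in the work of Casas and Tröltzsch [4], a Slater condition with a uniform margin gives multipliers in $(L^\infty)^\star$. Their singular parts are then removed by the Yosida–Hewitt theorem, under a condition on the almost active sets of the solution. This covers two-sided constraints and does not need our sign conditions. Recent papers treat infinite horizons [7] and nonregular mixed constraints [2]. These existence results give sufficient conditions for particular classes of differential equations. We know of no earlier description of the operators $G$ for which the conclusion of [12] is true.

We give such a description for non-negative operators and determine the role of each of the three hypotheses.

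1. If $G\ge0$ and $b,c>0$, measurable multipliers exist without any further assumption (Theorem 2.4).
2. If $G\ge0$, multipliers in $L^2$ exist for all $f$ and all $b,c>0$ *exactly* when $G$ satisfies a resolvent condition (R) on small sets (Theorem 3.3, the main result). The second hypothesis above implies (R), and the third is not needed.
3. If $G$ is compact or satisfies the second hypothesis, the first hypothesis is necessary (Theorem 3.4).

Section 4 treats simultaneous two-sided box and mixed constraints, a case left open in [12, §4.5]. For $G\ge0$ satisfying (R), we obtain multipliers in $L^2$ when each control bound strictly satisfies the opposite mixed constraint. No condition on almost active sets is imposed. The same section covers vanishing bounds and nonlinear constraints, under Slater conditions that need no uniform margin.

Bounding a multiplier $\mu$ pointwise by the data plus $G^\star\mu$ is the central idea of [12]. Pointwise majorants are also used by Harder and Wachsmuth [6] to prove existence of multipliers. The Neumann series of $G$ on all of $D$ is used in [3], where it has to converge. We use the series *on the active set*, where the solution itself bounds it.

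## 2. Measurable multipliers

In this section, $G\ge0$ and $b,c>0$. Then $G^\star\ge0$ as well. For measurable $v:D\to[0,\infty]$ we put $Gv=\sup_nG\min\{v,n\}$, and we extend $G^\star$ in the same way. Monotone convergence gives $(Gv,w)=(v,G^\star w)$ for all $v,w\ge0$. Hence the extensions are additive and commute with increasing limits.

Let $\bar u$ be a local solution of (PP), and put

$$g=-f'(\bar u),\qquad s=c+G\bar u-\bar u,\qquad A=\{s=0\}.$$

Since the feasible set is convex,

$$(g,u-\bar u)\le0\quad\text{for all feasible }u.\tag{2.1}$$

Conversely, if a feasible $\bar u$ and some $g\in L^2$ satisfy (2.1), then $\bar u$ solves (PP) for

$$f(u)=\tfrac12\|u\|^2-(\bar u+g,u),\tag{2.2}$$

and $f'(\bar u)=-g$.

**Definition.** *Non-negative, almost everywhere finite measurable functions $\mu,\lambda,\nu$ are measurable multipliers for $\bar u$ if $G^\star\mu$ is finite almost everywhere and*

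$$\mu-G^\star\mu+\lambda-\nu=g,\qquad \mu s=\lambda(b-\bar u)=\nu\bar u=0.\tag{2.3}$$

*They are regular if they belong to $L^2$.*

Regular multipliers are defined by (2.3) also when $G$ is not non-negative or the bounds are not positive. In the present setting and for the objective (1.1), they are precisely the solutions of the dual problem of [12], by convexity and [12, Theorems 2.5 and 2.7].

For measurable $E\subset D$ and $v\ge0$, define

$$R_Ev=\sum_{k\ge0}G_E^k(\chi_Ev),\qquad R_E^\star v=\sum_{k\ge0}(G_E^\star)^k(\chi_Ev),$$

$$\rho(E)=\sup\{\|R_Ev\|:\ v\ge0,\ \|v\|\le1\}\in[0,\infty].$$

These quantities increase with $E$. Since $(R_Ev,w)=(v,R_E^\star w)$, we may replace $R_E$ by $R_E^\star$ in the definition of $\rho$. The next lemma collects elementary facts; part (a) is familiar from the potential theory of positive kernels [9].

**LEMMA 2.1.**

(a) *For $v\ge0$ we have $R_Ev=\chi_E(v+GR_Ev)$ and $R_EG(\chi_Ev)\le R_Ev$. If $w\ge0$ and $w\ge v+G_Ew$ on $E$, then $R_Ev\le w$. The same holds for $G^\star$ and $R_E^\star$.*

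(b) *$\rho(E)<\infty$ if and only if $\operatorname{spr}(G_E)<1$. In this case $R_E=(I-G_E)^{-1}\chi_E$.*

(c) *Let $|E_n\triangle F|\to0$. Then $\rho(F)\le\liminf\rho(E_n)$. If, moreover, $E_n\subset E$, $0\le v_n\le w$, $v_n\to v$ in $L^2$ and $R_Ew\in L^2$, then $R_{E_n}v_n\to R_Fv$ in $L^2$.*

*Proof:* (a) The first two relations follow by shifting the summation index. By induction, $w$ dominates every partial sum of $R_Ev$.

(b) Let $\rho(E)<\infty$ and $\zeta\in\mathbb C$, $|\zeta|\ge1$. For complex $v\in L^2(E)$, the series $\sum\zeta^{-k-1}G_E^kv$ is dominated termwise by the series $R_E|v|$. It therefore defines a bounded inverse of $\zeta I-G_E$ in $L^2(E)$. Hence $\operatorname{spr}(G_E)<1$. The converse is the usual Neumann series.

(c) Multiplication by $\chi_{E_n}$ converges strongly to multiplication by $\chi_F$, so each partial sum converges in $L^2$. The first claim follows because all terms are non-negative. The second follows because the tails are dominated by those of $R_Ew$. ∎

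On $A$ we have $\bar u=c+G(\chi_{A^c}\bar u)+G_A\bar u$. Lemma 2.1(a) gives the basic estimate

$$R_A\big(c+G(\chi_{A^c}\bar u)\big)\le\chi_A\bar u.\tag{2.4}$$

For $0<\sigma\in L^2$ we introduce the convex cone

$$T_\sigma=\{z\in L^2:\ 0\le\bar u+\tau z\le b\ \text{ and }\ \tau|z|\le\sigma\ \text{ for some }\tau>0\}.$$

A step in such a direction may violate the mixed constraint. We now show how to repair it. Both (2.4) and the next lemma use only the feasibility of $\bar u$.

**LEMMA 2.2.** *Let $z\in T_c$. Then $e=R_A(z-Gz)^+$ belongs to $L^2$. There are functions $e_n\ge0$ with $e_n\to e$ in $L^2$ such that, for each $n$ and all sufficiently small $t>0$, some feasible $v$ satisfies*

$$0\le\bar u+tz-v\le te_n.$$

*Proof:* Take $\tau$ from the definition of $T_c$, and put

$$E_n=\{x\notin A:\ ns<|z|+G\bar u/\tau\},\qquad z_n=\begin{cases}-\bar u/\tau&\text{on }E_n,\\ z&\text{elsewhere.}\end{cases}$$

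Since $s>0$ outside $A$, we have $|E_n|\to0$. Thus $z_n\to z$ in $L^2$. Moreover,

$$z_n\le z,\qquad -\chi_Ac-\chi_{A^c}\bar u\le\tau z_n\le c.$$

The functions $w_n=(z_n-Gz_n)^+$ therefore satisfy

$$\tau w_n\le W:=c+G(\chi_Ac)+G(\chi_{A^c}\bar u).$$

By (2.4) and Lemma 2.1(a), $R_AW\le2\bar u$. Lemma 2.1(c) shows that $e\in L^2$ and

$$e_n:=z-z_n+R_Aw_n\to e\quad\text{in }L^2.$$

For $0<t\le\min\{\tau,1/n\}$ define

$$v_1=(1-t/\tau)\bar u,\qquad v_2=\bar u+t(z-e_n),\qquad v=\max\{v_1,v_2\}.$$

Then $0\le v\le\bar u+tz\le b$ and $\bar u+tz-v\le te_n$. Also, $v_1\le c+Gv_1\le c+Gv$. It remains to check $v_2\le c+Gv$.

On $E_n$ we have $v_2=v_1$. On $A$, Lemma 2.1(a) gives

$$v_2-Gv_2=c+t(z_n-Gz_n-w_n)\le c,$$

and $Gv_2\le Gv$. On the rest of $D$ we have $s\ge t(|z|+G\bar u/\tau)$, so

$$c+Gv\ge c+Gv_1=\bar u+s-(t/\tau)G\bar u\ge\bar u+t|z|\ge v_2.\qquad∎$$

The next lemma is a separation argument in a weighted $L^1$-space. Its second weight is needed only in Section 4.1.

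**LEMMA 2.3 (Duality).** *Let $0<\sigma\in L^2$, and let $m,\tilde m\ge0$ be measurable with $(\sigma,m+\tilde m)<\infty$. Suppose that $g\in L^2$ satisfies*

$$(g,z)\le\big(m,(z-Gz)^+\big)+\big(\tilde m,(Gz-z)^+\big)<\infty\qquad\text{for all }z\in T_\sigma.\tag{2.5}$$

*Then there are $0\le\mu\le m$ and $0\le\tilde\mu\le\tilde m$ such that $G^\star\mu$ and $G^\star\tilde\mu$ are finite almost everywhere and*

$$q=g-(\mu-G^\star\mu)+(\tilde\mu-G^\star\tilde\mu)$$

*satisfies $q\le0$ on $\{\bar u<b\}$ and $q\ge0$ on $\{\bar u>0\}$.*

*Proof:* On $X=L^1(m\,dx)\times L^1(\tilde m\,dx)$, the functional $\pi(w,\tilde w)=(m,w^+)+(\tilde m,\tilde w^+)$ is sublinear and continuous. By (2.5), the convex cone

$$\mathcal K=\{(w,\tilde w,(g,z))\in X\times\mathbb R:\ z\in T_\sigma,\ w\ge z-Gz,\ \tilde w\ge Gz-z\}$$

does not meet the open convex cone $\{(w,\tilde w,\xi):\xi>\pi(w,\tilde w)\}$. Hence some continuous linear functional is non-positive on $\mathcal K$ and positive on the open cone. It is positive at $(0,0,1)$, so we may write it as $\xi-\ell(w,\tilde w)$. Then $\ell\le\pi$. Both weighted measures are $\sigma$-finite, and therefore

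$$\ell(w,\tilde w)=\int_D\mu w\,dx+\int_D\tilde\mu\tilde w\,dx,\qquad0\le\mu\le m,\quad0\le\tilde\mu\le\tilde m.$$

For $z\in T_\sigma$, insert $w=\max\{z-Gz,-n\sigma\}$ and $\tilde w=\max\{Gz-z,-n\sigma\}$. This pair belongs to $X$. Monotone convergence yields

$$(g,z)\le\int_D\mu(z-Gz)\,dx+\int_D\tilde\mu(Gz-z)\,dx.\tag{2.6}$$

Both integrands have integrable positive parts, so (2.6) forces them to be integrable. As $|z|\le\sigma/\tau$, the functions $\mu\,Gz$ and $\tilde\mu\,Gz$ are integrable too.

Put $z_1=\min\{\sigma,b-\bar u\}$ and $z_2=\min\{\sigma,\bar u\}$. For every measurable $F$, both $\chi_Fz_1$ and $-\chi_Fz_2$ belong to $T_\sigma$. Taking $F=D$ gives $(G^\star(\mu+\tilde\mu),z_1+z_2)<\infty$. Since $z_1+z_2>0$, this proves the finiteness claim. Now (2.6) gives

$$\int_Fqz_1\,dx\le0\le\int_Fqz_2\,dx$$

for all $F$, which proves the sign conditions. ∎

**THEOREM 2.4.** *Let $G\ge0$ and $b,c>0$. Every local solution $\bar u$ of (PP) has measurable multipliers such that $\mu\le R_A^\star g^+$,*

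$$\mu+\lambda\le g^++G^\star\mu,\qquad\nu\le g^-,\tag{2.7}$$

*and*

$$\int_D\min\{b,c\}\,(\mu+\lambda)\,dx\le(g^+,\bar u).\tag{2.8}$$

*In particular, these multipliers are integrable if $b,c\ge\delta_0>0$.*

*Proof:* Put $m=R_A^\star g^+$. By (2.4),

$$\big(m,\,c+G(\chi_{A^c}\bar u)\big)\le(g^+,\chi_A\bar u)<\infty.\tag{2.9}$$

For $z\in T_c$, Lemma 2.2 and (2.1) give

$$t(g,z)\le(g,\bar u+tz-v)\le t(g^+,e_n).$$

Divide by $t$ and let $n\to\infty$. Then $(g,z)\le(g^+,e)=(m,(z-Gz)^+)<\infty$.

We apply Lemma 2.3 with $\sigma=c$ and $\tilde m=0$, and set $\lambda=q^+$, $\nu=q^-$. Since $m$ vanishes outside $A$, the relations (2.3) hold. On $A$ we have $\bar u\ge c>0$, so $\nu=0$ there. Consequently $(\mu+\lambda)\nu=0$. Thus $\mu+\lambda$ and $\nu$ are the positive and negative parts of $g+G^\star\mu$, which gives (2.7).

On $A$, it follows that $\mu+\lambda\le g^++G^\star m=m$. Outside $A$, we have $\mu=0$ and $b\lambda=\bar u\lambda\le\bar u(g^++G^\star m)$. The integral in (2.8) is therefore at most

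$$(m,c)+(m,G(\chi_{A^c}\bar u))+(g^+,\chi_{A^c}\bar u),$$

and (2.9) completes the proof. ∎

## 3. Existence of regular multipliers

We now decide when the multipliers can be found in $L^2$. The answer involves the following property of a non-negative operator $G$.

**Assumption (R) of bounded resolvents on small sets.** *There are $\varepsilon_0>0$ and $K<\infty$ such that*

$$|E|\le\varepsilon_0,\quad\operatorname{spr}(G_E)<1\quad\Longrightarrow\quad\|(I-G_E)^{-1}\chi_E\|\le K.$$

By Lemma 2.1(b), this says that every small set has $\rho(E)\le K$ or $\rho(E)=\infty$.

**Remark.** A sufficient condition for (R) is that, for some $n\ge1$, $\vartheta<1$ and $\varepsilon_0>0$,

$$\|\chi_EG^n\chi_E\|\le\vartheta\quad\text{whenever }|E|\le\varepsilon_0.\tag{3.1}$$

Indeed, $0\le G_E^n\le\chi_EG^n\chi_E$, so $\rho(E)\le(1-\vartheta)^{-1}\sum_{k<n}\|G\|^k$. In particular, (R) holds if

$$\omega(\varepsilon):=\sup_{|E|\le\varepsilon}\|\chi_EG\|\to0\quad\text{as }\varepsilon\to0.\tag{3.2}$$

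Every compact operator satisfies (3.2). So does every operator with the smoothing property of [12]: interpolation gives $G^\star:L^p\to L^2$ for some $p<2$, hence $G:L^2\to L^{p'}$ with $p'>2$, and Hölder's inequality applies. More generally, (3.1) holds if the essential spectral radius of $G$ is below one. In that case some power of $G$ is the sum of a compact operator and an operator of norm below one.

**LEMMA 3.1.** *Let $G\ge0$ satisfy (R), and let $0<\sigma\in L^2$. There is a constant $C$, depending only on $G$ and $\sigma$, with the following property. Let $A=\{\bar u=c+G\bar u\}$, where $\bar u$ is feasible for some bounds $b,c>0$. If non-negative functions $w,h\in L^2$ satisfy $w\le\chi_A(h+G^\star w)$, then*

$$\|w\|\le C\big(\|h\|+(\sigma,w)\big).$$

*Proof:* (i) *Small subsets of $A$.* Let $E\subset A$ and $|E|\le\varepsilon_0$. By (2.4), $(c,R_A^\star1)\le(\bar u,1)$, so $R_A^\star1$ is finite almost everywhere. Hence the sets

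$$E_n=\{x\in E:\ c\ge1/n,\ \bar u\le n,\ R_A^\star1\le n\}$$

increase to $E$, up to a null set. We have

$$R_{E_n}1\le n\chi_{E_n}R_Ac\le n^2,\qquad R_{E_n}^\star1\le n.$$

The partial sums of $R_{E_n}$ are thus uniformly bounded as operators in $L^\infty$ and in $L^1$. The Riesz–Thorin theorem gives $\rho(E_n)<\infty$. Now (R) implies $\rho(E_n)\le K$, and Lemma 2.1(c) yields $\rho(E)\le K$.

(ii) *Splitting of $w$.* We may assume $(\sigma,w)>0$. Choose $\delta>0$ with $|\{\sigma<\delta\}|\le\varepsilon_0/2$, and put

$$\theta=\frac{2(\sigma,w)}{\delta\varepsilon_0},\qquad E=\{w>\theta\}\subset A.$$

Then $|E|\le\varepsilon_0/2+(\sigma,w)/(\delta\theta)=\varepsilon_0$, and

$$(I-G_E^\star)(\chi_Ew)\le\chi_E(h+\theta G^\star1).$$

By (i), the inverse of $I-G_E^\star$ in $L^2(E)$ is non-negative and has norm at most $K$. Therefore

$$\|w\|\le\theta|D|^{1/2}+K\big(\|h\|+\theta\|G^\star1\|\big).\qquad∎$$

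**LEMMA 3.2.** *If $G\ge0$ violates (R), there is $u\in L^2$ with $u\ge1$ such that the set $B=\{u\ge1+Gu\}$ has $\rho(B)=\infty$.*

*Proof:* (i) *A large resolvent that is small on a given function.* Let $0\le h\in L^2$ and $M,\eta>0$. We claim that some set $F$ satisfies

$$\rho(F)>M,\qquad\|R_Fh\|\le\eta.\tag{3.3}$$

Since (R) fails, there are sets $E$ of arbitrarily small measure with $M<\rho(E)<\infty$. Take one with $M\|\chi_Eh\|\le\eta/2$. As the measure is non-atomic, there is an increasing family $E_t\subset E$ with $|E_t|=t$ for $0\le t\le|E|$. Put

$$t_*=\sup\{t:\rho(E_t)\le M\}.$$

By Lemma 2.1(c), $\rho(E_{t_*})\le M$. Hence $t_*<|E|$ and $\|R_{E_{t_*}}h\|\le\eta/2$. Since $R_Eh\in L^2$, the same lemma shows that $t\mapsto R_{E_t}h$ is continuous in $L^2$. Thus $F=E_t$ satisfies (3.3) for $t$ slightly larger than $t_*$.

(ii) *Construction of $u$.* Start with $u_0=1$ and $\eta_1=1$. Given $u_{n-1}$ and $\eta_n$, use (3.3) to find $F_n$ such that

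$$\rho(F_n)>n,\qquad w_n:=R_{F_n}(2+Gu_{n-1}),\qquad\|w_n\|\le\eta_n.$$

Set $u_n=u_{n-1}+w_n$. By Lemma 2.1(c), there is $\delta_n>0$ such that $\rho(F')>n$ for all $F'\subset F_n$ with $|F_n\setminus F'|\le\delta_n$. Choose $0<\eta_{n+1}\le\eta_n/2$ with $(2\eta_{n+1}\|G\|)^2\le\delta_n$.

The functions $u_n$ increase to some $u\in L^2$, and $\|u-u_n\|\le2\eta_{n+1}$. On $F_n$ we have

$$u\ge w_n=2+Gu_n=2+Gu-G(u-u_n).$$

By Chebyshev's inequality, $G(u-u_n)\le1$ outside a set of measure at most $\delta_n$. Therefore $|F_n\setminus B|\le\delta_n$, and $\rho(B)\ge\rho(B\cap F_n)>n$ for every $n$. ∎

**THEOREM 3.3.** *For a bounded operator $G\ge0$ in $L^2$, the following statements are equivalent.*

(a) *$G$ satisfies (R).*

(b) *For all $b,c\in L^2$ with $b,c>0$ and all Gâteaux differentiable $f$, every local solution of (PP) has regular multipliers.*

(c) *For $c=1$, all $b\in L^2$ with $b\ge1$, and all $a\in L^2$, the solution of (PP) with $f(u)=\frac12\|u\|^2+(a,u)$ has regular multipliers.*

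*If they hold, the multipliers of Theorem 2.4 satisfy*

$$\|\mu\|+\|\lambda\|+\|\nu\|\le C\,(1+\|\bar u\|)\,\|f'(\bar u)\|,$$

*where $C$ depends only on $G$ and $c$.*

*Proof:* (a) ⇒ (b). Every partial sum $w$ of $R_A^\star g^+$ belongs to $L^2$ and satisfies $w\le\chi_A(g^++G^\star w)$. By (2.4), $(c,w)\le(\bar u,g^+)$. Lemma 3.1 with $\sigma=c$ and monotone convergence give

$$\|R_A^\star g^+\|\le C(1+\|\bar u\|)\|g^+\|.\tag{3.4}$$

Theorem 2.4 now yields (b) and the stated estimate.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose that (R) fails, and take $u$ and $B$ from Lemma 3.2. Define

$$\bar u=\chi_{B^c}+R_B(1+G\chi_{B^c}),\qquad b=\bar u+\chi_B,\qquad c=1.$$

On $B$ we have $u\ge1+G\chi_{B^c}+G_Bu$. Lemma 2.1(a) gives $1\le\bar u\le u$, so $\bar u,b\in L^2$. Moreover, $\bar u=1+G\bar u$ on $B$ and $\bar u=1$ elsewhere. Thus $\bar u$ is feasible.

We show that $\bar u$ is the greatest feasible function. If $v$ is feasible, then $w=(v-\bar u)^+$ satisfies $w\le\chi_B$ and $w\le G_Bw$. Hence $w\le G_B^k\chi_B$ for all $k$. These are the terms of the series $R_B1\le\bar u$, so they tend to zero and $w=0$.

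Since $\rho(B)=\infty$, there are $g_n\ge0$ with $\|g_n\|\le1$ and $\|R_B^\star g_n\|\ge4^n$. Then $g=\sum2^{-n}g_n\in L^2$ is non-negative and $R_B^\star g\notin L^2$. By the preceding paragraph, (2.1) holds. So $\bar u$ solves (PP) with the objective (2.2).

On $B$ we have $0<\bar u<b$. Any multipliers therefore satisfy

$$\mu=g+G^\star\mu\ge g+G_B^\star\mu\quad\text{on }B.$$

Lemma 2.1(a) gives $\mu\ge R_B^\star g$. Thus $\mu\notin L^2$, and (c) fails. ∎

**Remark.** Let (R) hold and $2<p\le\infty$. Suppose that $G^\star$ maps $L^p$ into itself and that some power $(G^\star)^n$ maps $L^2$ into $L^p$. Iterating (2.7) gives

$$\mu\le\sum_{k<n}(G^\star)^kg^++(G^\star)^n\mu .$$

Hence $g\in L^p$ implies $\mu,\lambda,\nu\in L^p$. Problems without the upper bound $b$ are covered by choosing $b=\bar u+1$.

Next we show that the sign assumption cannot be dropped in the class of operators considered in [12].

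**THEOREM 3.4.** *Let $G$ be a bounded operator in $L^2$ that satisfies (3.2). Then statement (b) of Theorem 3.3 holds if and only if $G\ge0$. If $G$ is not non-negative, (b) fails for some $b,c\ge1$ and an objective of the form (2.2).*

*Proof:* If $G\ge0$, then (R) holds and Theorem 3.3 applies. Assume that $G$ is not non-negative.

(i) *Choice of $\bar u$.* By density and scaling, there is a bounded $w\ge0$ with $Gw\le-2$ on a set $F_0$ of positive measure. Shrink $F_0$ so that $\omega(|F_0|)\|w\|_{L^\infty}<1$. Then $\|\chi_{F_0}G(\chi_{F_0}w)\|<|F_0|^{1/2}$. Hence $|G(\chi_{F_0}w)|\le1$ on some $F\subset F_0$ of positive measure. The function $\bar u=w-\chi_{F_0}w$ satisfies

$$\bar u=0,\qquad G\bar u\le-1\qquad\text{on }F.$$

(ii) *Thinning of $F$.* We use a standard random sampling argument, as in Maurey's empirical method. Let $L=2^n$. Divide $F$ into $J$ parts of equal measure and each part into $L$ cells of equal measure. Choose one cell from each part, uniformly and independently. Let $F_n$ be the union of the chosen cells and $\phi_n=L\chi_{F_n}$.

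Then $|F_n|=2^{-n}|F|$, $\int\phi_n\,dx=|F|$ and $\mathbb E\phi_n=\chi_F$. For each cell $Z$ we have $\|G^\star\chi_Z\|\le\omega(|Z|)|Z|^{1/2}$, where $\chi_Z$ is regarded as a function. Independence gives

$$\mathbb E\|G^\star\phi_n-G^\star\chi_F\|^2\le L|F|\,\omega\big(|F|/(JL)\big)^2.$$

Taking $J$ large for each $n$, we can fix the sets $F_n$ so that $G^\star\phi_n\to G^\star\chi_F$ in $L^2$.

(iii) *Choice of the data.* The function $s_0=(1+\sum_{n\ge1}n\chi_{F_n})^{-1}$ is positive almost everywhere, because $\sum n|F_n|<\infty$. Put

$$b=\bar u+1,\qquad c=\begin{cases}s_0-G\bar u&\text{on }F,\\1+\bar u+|G\bar u|&\text{elsewhere.}\end{cases}$$

Then $b,c\ge1$, and $\bar u$ satisfies both upper constraints strictly. Every feasible $u$ satisfies $0\le u\le s_0+G(u-\bar u)$ on $F$. Therefore

$$(-G^\star\phi_n,u-\bar u)\le(\phi_n,s_0)\le|F|/n.$$

In the limit, (2.1) holds with $g=-G^\star\chi_F$.

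For the objective (2.2), multipliers would have to satisfy $\mu=\lambda=0$ and $\nu=-g$. This would give $(g,\bar u)=0$. However, $(g,\bar u)=-\int_FG\bar u\,dx\ge|F|>0$. ∎

## 4. Further types of constraints

### 4.1. Two-sided box and mixed constraints

Let $d\in L^2$, and consider

$$(P1)\qquad\min f(u),\qquad0\le u\le b,\qquad d+Gu\le u\le c+Gu.$$

A general lower control bound is reduced to zero by a translation.

**THEOREM 4.1.** *Assume $G\ge0$ and*

$$b>0,\qquad c>0,\qquad d+Gb<b,\qquad d\le c.$$

*For every local solution $\bar u$ of (P1) there are non-negative measurable functions $\mu,\tilde\mu,\lambda,\nu$, finite almost everywhere together with $G^\star\mu$ and $G^\star\tilde\mu$, such that*

$$f'(\bar u)+(\mu-G^\star\mu)-(\tilde\mu-G^\star\tilde\mu)+\lambda-\nu=0,$$

$$\mu(c+G\bar u-\bar u)=\tilde\mu(\bar u-d-G\bar u)=\lambda(b-\bar u)=\nu\bar u=0.$$

*If $G$ satisfies (R), all four functions can be chosen in $L^2$.*

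*Proof:* Define $g$ and $A$ as before, and put

$$\tilde A=\{\bar u=d+G\bar u\},\qquad\tilde c=b-d-Gb>0,\qquad\sigma=\min\{c,\tilde c\}.$$

The substitution $u'=b-u$ preserves the box and turns the lower mixed constraint into $u'\le\tilde c+Gu'$.

Let $z\in T_\sigma$. Apply Lemma 2.2 to $(\bar u,z)$ and, after the substitution, to $(b-\bar u,-z)$. For each $n$ and small $t$ we obtain $v,\tilde v$ in the box with

$$v\le c+Gv,\qquad\tilde v\ge d+G\tilde v,$$

$$\bar u+tz-te_n\le v\le\bar u+tz\le\tilde v\le\bar u+tz+t\tilde e_n.$$

Here $e_n\to R_A(z-Gz)^+$ and $\tilde e_n\to R_{\tilde A}(Gz-z)^+$ in $L^2$.

We use monotone iteration between the subsolution $v$ and the supersolution $\tilde v$. The sequence $u_0=v$, $u_{k+1}=\max\{v,d+Gu_k\}$ increases and stays below $\tilde v$. Its limit satisfies $u=\max\{v,d+Gu\}$. Since $v\le c+Gv\le c+Gu$ and $d\le c$, the function $u$ is feasible for (P1). The variational inequality for (P1) gives

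$$(g,z)\le t^{-1}(g,\bar u+tz-u)\le(g^+,e_n)+(g^-,\tilde e_n).$$

Letting $n\to\infty$, we obtain (2.5) with $m=R_A^\star g^+$ and $\tilde m=R_{\tilde A}^\star g^-$. By (2.4), applied to both one-sided systems, $(\sigma,m+\tilde m)<\infty$. Lemma 2.3 gives the multipliers, with $\lambda=q^+$ and $\nu=q^-$.

The derivation of (3.4) uses only feasibility. Under (R) it therefore shows $m,\tilde m\in L^2$, and then $\mu,\tilde\mu,q\in L^2$. ∎

The theorem allows $d=c$ on a set of positive measure, where the mixed constraints form an equation. It does not require $I-G$ to be invertible.

### 4.2. Bounds that may vanish

**THEOREM 4.2.** *Let $G\ge0$ satisfy (R), and let $b,c\ge0$. Assume that some $\hat u$ with $0\le\hat u\le b$ satisfies $\sigma:=c+G\hat u-\hat u>0$ almost everywhere. Then every local solution of (PP) has regular multipliers satisfying (2.7).*

*Proof:* Let $U_n$ be the feasible set for the bounds $b+1/n$ and $c+1/n$. These closed convex sets decrease to the feasible set $U$ of (PP). Let $u_n$ be the projection of $\bar u+g$ onto $U_n$, and put $g_n=\bar u+g-u_n$.

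By (2.1), $\bar u$ is the projection of $\bar u+g$ onto $U$. We have $\|g_n\|\le\|g\|$, and every weak accumulation point of $u_n$ lies in $U$. Hence $u_n\rightharpoonup\bar u$. The norm inequality then gives $g_n\to g$ and $u_n\to\bar u$ strongly.

Theorem 3.3 provides regular multipliers $\mu_n,\lambda_n,\nu_n$ for the projection problems, and they satisfy (2.7) with $g_n$. Testing (2.3) with $u_n-\hat u$, we find

$$(g_n,u_n-\hat u)=(\mu_n,\sigma+1/n)+(\lambda_n,b+1/n-\hat u)+(\nu_n,\hat u)\ge(\mu_n,\sigma).$$

The constant in Lemma 3.1 does not depend on $n$, so $\mu_n$ is bounded in $L^2$. By (2.7), so are $\lambda_n$ and $\nu_n$. We select weakly convergent subsequences. The equation in (2.3), the inequalities (2.7), and the complementarity conditions written as inner products all pass to the limit. ∎

Neither the existence of $\hat u$ nor the condition $c\ge0$ can simply be omitted. To see this, let $D=(0,1)$ and $Gu=\int_0^1u\,dx$, and use the objective (2.2).

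- For $c=0$ and $b=2$, all feasible functions are constant. Thus $\bar u=1$ and $g=1+\log x$ satisfy (2.1). Equation (2.3) would read $\mu=g+\int\mu\,dx$, which is impossible for $\mu\ge0$.
- For $c=4x-1$ and $b=5$, feasibility implies $\int u\,dx\ge1$. Thus $\bar u=2x$ and $g=-1$ satisfy (2.1). All constraints are inactive almost everywhere, so there are no multipliers. Yet $\hat u=4x+\frac12$ satisfies all constraints with a uniform margin.

Adding the lower bound $d=-10$ to the second example shows that Theorem 4.1 also fails without its sign condition on $c$.

### 4.3. Nonlinear constraints

The splitting in Lemma 3.1 also applies to

$$(P2)\qquad\min f(u),\qquad0\le u\le b,\qquad u\le\Phi(u).$$

**THEOREM 4.3.** *Let $0\le b\in L^2$, and let $\bar u$ be a local solution of (P2) in $L^2$. Let $f$ and $\Phi:L^2\to L^2$ be continuously differentiable near $\bar u$, and put $G=\Phi'(\bar u)$. Assume that*

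- *$\Phi(u)\ge0$ for all $u$ near $\bar u$ with $0\le u\le b$;*
- *(3.1) holds with $n=1$;*
- *some $\hat u$ with $0\le\hat u\le b$ satisfies $\sigma:=\Phi(\bar u)+G(\hat u-\bar u)-\hat u>0$ almost everywhere.*

*Then there are non-negative $\mu,\lambda,\nu\in L^2$ satisfying (2.3) with $g=-f'(\bar u)$ and $s=\Phi(\bar u)-\bar u$.*

*Proof:* We follow the classical derivation of multiplier rules from Ekeland's variational principle [5]. Let $V$ be the intersection of the box with a small closed ball around $\bar u$. The function

$$\psi_k(u)=\Big(\big[(f(u)-f(\bar u)+k^{-2})^+\big]^2+\|(u-\Phi(u))^+\|^2\Big)^{1/2}$$

is positive and differentiable on $V$, and $\psi_k(\bar u)=k^{-2}$. Ekeland's principle gives $u_k\in V$ with $\|u_k-\bar u\|\le1/k$ that minimizes $\psi_k+k^{-1}\|\cdot-u_k\|$ on $V$. Put

$$\alpha_k=\frac{(f(u_k)-f(\bar u)+k^{-2})^+}{\psi_k(u_k)},\qquad\mu_k=\frac{(u_k-\Phi(u_k))^+}{\psi_k(u_k)}.$$

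Then $\alpha_k^2+\|\mu_k\|^2=1$. For large $k$, the first-order condition and the continuity of the derivatives give

$$\mu_k-G^\star\mu_k+q_k=\alpha_kg+r_k,\qquad\|r_k\|\to0,\tag{4.1}$$

where $q_k$ lies in the normal cone of the box at $u_k$.

Along a subsequence, $\alpha_k\to\alpha$, $\mu_k\rightharpoonup\mu\ge0$ and $q_k\rightharpoonup q$. The limit $q$ is normal to the box at $\bar u$, and $\mu-G^\star\mu+q=\alpha g$. From $(\mu_k,u_k-\Phi(u_k))\ge0$ we get $\mu s=0$. If $\alpha>0$, the functions $\mu/\alpha$, $q^+/\alpha$, $q^-/\alpha$ are the required multipliers.

Suppose $\alpha=0$. Then

$$0\le-(q,\hat u-\bar u)=(\mu,s-\sigma)=-(\mu,\sigma),$$

so $\mu=0$. Hence $\theta_k=(\mu_k,1)/\varepsilon_0\to0$. The sets $E_k=\{\mu_k>\theta_k\}$ have measure at most $\varepsilon_0$, and $\|\chi_{E_k^c}\mu_k\|\to0$. On $E_k$ we have $u_k>\Phi(u_k)\ge0$, and therefore $q_k\ge0$. Now (4.1) and (3.1) imply

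$$\|\chi_{E_k}\mu_k\|\le\vartheta\|\chi_{E_k}\mu_k\|+\|G\|\,\|\chi_{E_k^c}\mu_k\|+\|\alpha_kg+r_k\|.$$

Thus $\|\mu_k\|\to0$, which contradicts $\alpha_k^2+\|\mu_k\|^2=1$. ∎

## 5. Discussion of the examples (i) – (iii)

### 5.1. Linear elliptic problem (i)

The operator $G=(-\Delta)^{-1}$ is compact, self-adjoint and non-negative. Let $b,c\in L^2(\Omega)$ be non-negative, and assume only that $\hat u=\min\{b,c\}$ is not the zero function. The strong maximum principle gives

$$c+G\hat u-\hat u\ge G\hat u>0.$$

Theorem 4.2 therefore provides regular multipliers in every dimension. The bounds may vanish on most of $\Omega$.

For $N\le3$, the operator $G$ maps $L^2$ into $L^\infty$. Let $\bar y=G\bar u$, so that $g=-\kappa\bar u-G(\bar y-y_\Omega)$. From (2.7) and $\nu\bar u=0$ we obtain

$$\mu+\lambda\le|G(\bar y-y_\Omega)|+G\mu,\qquad\nu\le|G(\bar y-y_\Omega)|.$$

Hence the multipliers are bounded, even if $b$, $c$ and $\bar u$ are not.

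### 5.2. Semilinear elliptic problem (ii)

Let $b\ge0$ and $c>0$. For $N\le3$, the map $y\mapsto-\Delta y+y^3$ is a continuously differentiable bijection from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$ with invertible derivative. Thus $\Phi(u)=c+y(u)$ is continuously differentiable in $L^2$, and $G=\Phi'(\bar u)$ is compact. The maximum principle gives $\Phi(u)\ge0$ for $u\ge0$.

Let $\bar y=y(\bar u)$. The function $w=G\bar u$ solves $-\Delta w+3\bar y^2w=\bar u$. Therefore

$$(-\Delta+3\bar y^2)(\bar y-w)=2\bar y^3\ge0,$$

so $w\le\bar y$. The choice $\hat u=0$ gives $\sigma=c+\bar y-w\ge c>0$. By Theorem 4.3, every local solution in $L^2$ has regular multipliers.

### 5.3. The constraint without smoothing (iii)

Here

$$(Gu)(x)=\frac\gamma x\int_0^xu(t)\,dt,$$

and Hardy's inequality gives $\|G\|\le2\gamma$. Hence (R) holds for $\gamma<\frac12$.

Let $\gamma\ge\frac12$ and $E=(0,\varepsilon)$. For $\beta<\frac12$, the function $\chi_Ex^{-\beta}$ is an eigenfunction of $G_E$ with eigenvalue $\gamma/(1-\beta)$. Thus $\operatorname{spr}(G_E)\ge2\gamma\ge1$ and $\rho(E)=\infty$. On $(\delta,\varepsilon)$, the compression of $G$ is a Volterra operator with bounded kernel, so its spectral radius is zero. By Lemma 2.1, the numbers $\rho((\delta,\varepsilon))$ are finite and tend to infinity as $\delta\to0$. Since $\varepsilon$ is arbitrary, (R) fails.

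By Theorem 3.3, regular multipliers exist for all objectives and all positive $b,c\in L^2$ exactly when $\gamma<\frac12$. For every $\gamma>0$, Theorem 2.4 still gives integrable multipliers if $b,c\ge\delta_0>0$.
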